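# Exact Sparse Subspace Clustering by Nearest Neighbour Filtering: The Sharp Neighbourhood Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Subspace Clustering (SSC) represents each of $N$ data points using all the others. The method kSSC offers each point only its $k$ nearest neighbours. We determine how large $k$ must be for this filter to leave the SSC solution unchanged, wherever SSC makes no false connections. For a large uniform sample from a bounded number of $d$-dimensional subspaces, the threshold for a given point is
$$k=d\,\exp\big((2\sqrt\alpha+o(1))\sqrt{\log d}\,\big),$$
where $\alpha\in(0,1]$ is set by the penalty and $\alpha=1$ for basis pursuit. The expected number of neighbours needed to preserve the whole regularisation path is at most $d^{1+o(1)}$, uniformly in $N$. The exact SSC matrix can therefore be computed from a number of candidate coefficients that is linear in $N$. We also show that $dN^{o(1)}$ neighbours suffice in high dimension when the noise is as large as the signal.

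## 1. Introduction

High dimensional data often lies near a union of low dimensional subspaces. Subspace clustering is the task of deciding which points share a subspace. Formally, we observe unit vectors $x_1,\dots,x_N\in\mathbb R^D$ from unknown subspaces $S_1,\dots,S_p$, and we seek their labels.

Sparse Subspace Clustering [6] computes, for each $i$, a minimiser of
$$\lambda\|z\|_1+\tfrac12\Big\|x_i-\sum_{j\ne i}z_jx_j\Big\|^2.\tag{1}$$
By $\lambda=0$ we mean basis pursuit, which minimises $\|z\|_1$ subject to exact reconstruction. The minimisers form the columns of a matrix $Z$, and spectral clustering is applied to $|Z|+|Z|^\top$. The method has strong guarantees, but it has $N(N-1)$ unknowns.

Tierney, Guo and Gao [18] proposed kSSC, which restricts the sum in (1) to the $k$ nearest neighbours of $x_i$. Their aim was to keep the guarantees of SSC at linear cost, and they suggested that any $k$ at least as large as the subspace dimension maintains its accuracy. Their analysis concerns whether the neighbours lie in the correct subspace. It leaves open whether the neighbours include the points that SSC would have chosen. A priori some of those points could be far away, at a rank that grows with $N$.

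**Our Contributions:** We answer this question in the standard semi-random model. We bound the required neighbourhood size independently of $N$, find its sharp threshold as a function of the penalty, and give an upper bound for noisy data. Section 2 discusses earlier work. Section 3 states the theorems and their computational consequences, and Section 4 concludes. All proofs are in Appendix A.

## 2. Background and Related Work

The theory of SSC gives conditions under which (1) uses only points from the subspace of $x_i$. Such conditions are known for independent subspaces [6], intersecting subspaces [14] and noisy data [15, 19]. They concern the full program (1).

Most scalable variants compute a different matrix. Sampling methods represent the data by a small common dictionary [12], and S5C [10] does so at linear cost with a guarantee against false connections. Greedy methods replace (1) by thresholding [8] or orthogonal matching pursuit [22]. Each needs its own analysis. The active set method ORGEN [21] does return the exact solution of its elastic net objective. It is proved to terminate, but, as noted in [18], this does not bound the size of its active sets.

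Screening has also been studied for the Lasso in general. Safe rules [5, 20] discard only columns that are certified to be inactive. Strong rules [16] discard more and check the optimality conditions afterwards. In their basic forms, which threshold the correlation with the target, both discard nothing when $\lambda$ is small. Sure independence screening [7] keeps the most correlated columns, as kSSC does, but its guarantee concerns a planted sparse vector. In SSC nothing is planted and the support has order $d$ elements. We know of no earlier nontrivial bound on the $k$ at which kSSC and SSC agree.

Several ideas in our proofs come from elsewhere. We parametrise the Lasso path by the penalty of the square-root Lasso [2]. Lemma A.3 uses integral geometry of the kind applied to random simplices by Miles [11] and to the simplex method by Borgwardt [3]. Its normalising constant is found by varying the sample size, a device from scenario optimisation [4]. We count entries to the support as crossings of a leave-one-column-out path, which Sharma [13, Appendix J.3] also does in order to bound the length of the Lasso path.

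## 3. Exact Sparse Subspace Clustering

We use the semi-random model [14]. The subspaces $S_1,\dots,S_p$ have dimension $d\ge3$ and are otherwise arbitrary. From the unit sphere of each we draw $n+1$ independent uniform points, where $n\ge d$. Thus $N=p(n+1)$.

Since (1) does not distinguish $x_j$ from $-x_j$, neighbours are ordered by $|\langle x_i,x_j\rangle|$, as in [8]. Let $\Omega_i(k)$ index the $k$ nearest neighbours of $x_i$ in the whole dataset.

Restricting (1) to the points from the subspace of $x_i$ gives a program whose minimiser is almost surely unique. Define
$$R_i(\lambda)=\min\{k:\Omega_i(k)\text{ contains the support of this minimiser}\},\qquad R_i=\max_{\lambda\ge0}R_i(\lambda).$$
We call SSC *subspace preserving* at $(i,\lambda)$ if every minimiser of (1) uses only points from that subspace. In this case
$$\text{kSSC and SSC return the same column }i\quad\Longleftrightarrow\quad k\ge R_i(\lambda).\tag{2}$$
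Indeed, the minimiser of (1) is then the one above, and a restricted program returns it exactly when it is feasible. The theorems below concern $R_i(\lambda)$ and assume nothing about the angles between the subspaces.

Our first result covers all penalties at once.

**Theorem 3.1.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $d,n,p$ and all arrangements of the subspaces,*
$$E R_i\le C_\varepsilon\,p\,d\,\exp\big((2+\varepsilon)\sqrt{\log d}\,\big).$$
*If $d\to\infty$ and $\log N=o(\sqrt d)$, then with probability tending to one*
$$\max_{i\le N}R_i\le p\,d\,\exp\big((2+\varepsilon)\sqrt{\log (Nd)}\,\big).$$

To describe a single penalty, define $h_1$ by $P(|\langle a,x\rangle|>h_1)=d/n$, where $x$ is a unit vector and $a$ is uniform on $\mathbb S^{d-1}$. This is the typical correlation of a point with its $d$-th neighbour in its own subspace. The proof will show that the penalty $(1-\alpha)h_1$ selects about $\alpha d$ points.

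**Theorem 3.2.** *Suppose that $d\to\infty$, that $\log(n/d)/\sqrt{\log d}\to\infty$, and that $\lambda\ge0$ satisfies $\lambda/h_1\to1-\alpha$ with $\alpha\in(0,1]$. For every $\varepsilon>0$ and each given $i$, with probability tending to one,*
$$d\exp\big((2\sqrt\alpha-\varepsilon)\sqrt{\log d}\,\big)\le R_i(\lambda)\le p\,d\exp\big((2\sqrt\alpha+\varepsilon)\sqrt{\log d}\,\big).$$

The bounds match when $\log p=o(\sqrt{\log d})$, and there is no upper limit on $n$. So $k=d^{1+o(1)}$ is enough, whereas $k=d(\log d)^K$ fails for every fixed $K$. The failure concerns the coefficients. A smaller $k$ might still give correct labels.

The constant has a simple informal explanation. The selected points lie on the boundary of a cap centred at the direction of the residual, and this cap has mass about $\alpha d/n$. Its centre is slightly displaced from $x_i$. The displacement gives the logarithm of a selected point's rank a Gaussian upper tail with variance $2\alpha$, whatever the value of $n$. The largest of order $d$ such variables is about $2\sqrt{\alpha\log d}$.

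For noisy data we observe $\tilde x_j=x_j+e_j$, with independent $e_j\sim\mathcal N(0,\sigma^2I_D/D)$, so that $\|e_j\|\approx\sigma$. Define $\tilde R_i(\lambda)$ as before, using the noisy points both in (1) and in the ordering of neighbours. The equivalence (2) still holds.

**Theorem 3.3.** *Fix $\alpha\in(0,1)$ and $\sigma_0>0$, and let $\lambda=(1-\alpha)h_1$. Suppose that*
$$d\to\infty,\qquad n/d\to\infty,\qquad \log N=o(\sqrt d),\qquad \sigma\le\sigma_0,\qquad D\ge\sigma^2d\log^2N.$$
*There is $C=C(\alpha,\sigma_0)$ such that, with probability tending to one,*
$$\max_{i\le N}\tilde R_i(\lambda)\le p\,d\,\exp\big(C\sqrt{\log N}\,\big).$$

### 3.1 Optimisation

The value $R_i(\lambda)$ need not be known in advance. For $\lambda>0$ we combine kSSC with the usual optimality check [16, 21].

**Algorithm 1 (certified kSSC).** For each $i$, start with $k=d$.

1. Solve (1) restricted to $\Omega_i(k)$, and let $r$ be the residual.
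2. Find the nearest neighbour of $r$. If $\max_{j\ne i}|\langle r,x_j\rangle|\le\lambda$, return the solution.
3. Otherwise replace $k$ by $\min(2k,N-1)$ and repeat.

Step 2 verifies the optimality conditions of (1), so the output is an SSC solution on every input.

### 3.2 Segmentation

When the coefficient matrices agree, so do the affinity graphs and the results of any later processing. In the regimes of Theorems 3.1 and 3.3, every guarantee for SSC that includes subspace preservation therefore transfers to kSSC with the stated common $k$. No further separation of the subspaces is needed.

### 3.3 Complexity Analysis

On a subspace preserving column, the values of $k$ used by Algorithm 1 sum to at most $4\max(R_i,d)$. For clean data, Theorem 3.1 bounds the expected total over all such columns by
$$C_\varepsilon\,N\,p\,d\,\exp\big((2+\varepsilon)\sqrt{\log d}\,\big).$$
This is linear in $N$. It controls the storage for the coefficients and, after multiplication by $D$, the cost of one gradient step on all the subproblems.

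The neighbour searches are a separate cost. By Jensen's inequality, these columns need $O(N(\log p+\sqrt{\log d}))$ searches in expectation. Exhaustive search takes linear memory but quadratic total time, and we make no claim about faster search.

## 4. Conclusion

Nearest neighbour filtering can reproduce SSC exactly with neighbourhoods whose average size does not grow with the number of points per subspace. For a given point and boundedly many subspaces, the required size exceeds the dimension by the factor $\exp((2\sqrt\alpha+o(1))\sqrt{\log d})$. We have not determined the sharp constant for noisy data, or for one $k$ that serves all $N$ columns simultaneously. Our proofs also rely on uniform sampling within the subspaces.

## Appendix A. Analysis of the Ranks of the Selected Points

Fix $x=x_i$, identify its subspace with $\mathbb R^d$, and call the other points of that subspace $a_1,\dots,a_n$. Positive constants $C,c$ may change from line to line. They depend only on quantities declared fixed, such as $\varepsilon$. We may assume that $\varepsilon$ is small.

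### A.1 Caps and ranks

A coordinate of a uniform point on $\mathbb S^{d-1}$ has density $g(h)=c_d(1-h^2)^{(d-3)/2}$, where $c_d\asymp\sqrt d$. For $h\in[0,1)$ write
$$s=\sqrt{1-h^2},\qquad \tau=h\sqrt d,\qquad V=V(h)=2\int_h^1g.$$
Let $\pi(a)=V(|\langle a,x\rangle|)$. For $\beta\in(0,1]$ define $h_\beta$ by $V(h_\beta)=\beta d/n$, with corresponding $s_\beta$ and $\tau_\beta$.

**Lemma A.1.** *The ratio $V/s^{d-1}$ decreases in $h$ and is at most $1$. Moreover*
$$V\asymp\frac{s^{d-1}}{1+\tau},\qquad -(\log V)'=\frac{2g}{V}\asymp\frac{\sqrt d\,(1+\tau)}{s^2}.\tag{3}$$
*If $d\to\infty$, $n/d\to\infty$ and $\beta$ is fixed, then*
$$\tau_\beta\to\infty,\qquad \frac{h_\beta}{h_1}=1+O(\tau_\beta^{-2}),\qquad \tau_\beta^2\le C\log n,\qquad \frac{\tau_\beta^2}{s_\beta^2}\ge\log\frac nd-C.\tag{4}$$

*Proof.* Substituting $1-t^2=s^2(1-\xi^2)$ in $2\int_h^1g(t)\,dt$ gives
$$V=s^{d-1}\,E\frac{|\xi|}{\sqrt{\xi^2+h^2(1-\xi^2)}},\qquad \xi\sim g.$$
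We have $E|\xi|\le d^{-1/2}$, and $|\xi|\ge cd^{-1/2}$ with probability at least $1/2$. This proves the first assertion and (3). Integrating $-(\log V)'\ge cdh$ gives $\tau_\beta^2-\tau_1^2\le C$. The rest of (4) follows from (3) and $e^{-h^2/s^2}\le s^2\le e^{-h^2}$. ∎

The next lemma converts $\pi$ into a rank in the whole dataset.

**Lemma A.2.** *There is a random variable $\Xi\ge0$ with $Ee^\Xi\le C$ such that, for all $u\in[0,1]$,*
$$M(u):=\#\{j\ne i:\pi(x_j)\le u\}\le 4pnu+\Xi.$$

*Proof.* Given $x$, the other points are independent. Each $\langle x,x_j\rangle$ is a variable with density $g$ multiplied by the length of a projection of $x$, so $P(\pi(x_j)\le u)\le u$. Hence $Ee^{M(l/N)-2l}\le e^{(e-3)l}$ for integers $0\le l\le N$, and these bounds are summable. Take $\Xi=2+\max_l(M(l/N)-2l)$, round $Nu$ upwards, and use $N\le2pn$. ∎

### A.2 The law of the solution path

Consider the Lasso with target $x$ and columns $a_1,\dots,a_n$, temporarily allowing $n<d$. We use the following facts, which hold almost surely [17]. For $\lambda>0$ the solution $z(\lambda)$ is unique and its active columns are linearly independent. It is continuous and piecewise linear with finitely many pieces. For $n\ge d$ it converges to the basis pursuit solution as $\lambda\downarrow0$. It is characterised by its residual $r$ satisfying
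$$|\langle r,a_j\rangle|\le\lambda\ \text{ for all }j,\qquad \langle r,a_j\rangle=\lambda\operatorname{sign}z_j\ \text{ if }z_j\ne0.$$

For $0<\lambda<1$ put $\rho=\|r\|$, $w=r/\rho$ and $h=\lambda/\rho$. We call $h$ the *level*. Absorb the signs into the $m$ active columns and collect these in a matrix $A$. On a linear piece,
$$r=\Pi x+\lambda A(A^\top A)^{-1}\mathbf 1,$$
where $\Pi$ projects onto the orthogonal complement of the columns of $A$.

It follows that $\rho$ is nondecreasing in $\lambda$. If $m<d$, then $\Pi x\ne0$ almost surely, and $h$ increases strictly with $\lambda$. If $m=d$, then $w$ and $h$ are constant, and $w/h$ is a vertex of $\{u:\max_j|\langle u,a_j\rangle|\le1\}$. A fixed $h$ is almost surely not the level of a vertex, because $\|A^{-\top}\mathbf 1\|^2$ is a nonconstant rational function of the columns.

Let $h_*$ be the limit of $h$ as $\lambda\downarrow0$. Then $w$ is a continuous, piecewise smooth function of $h\in(h_*,1)$. If $n<d$, then $h_*=0$. If $n\ge d$, the last piece has $m=d$ and the same support as basis pursuit. We use its values of $w$ and $h$ for $\lambda=0$.

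Two deterministic properties will be needed. First, $x=\rho w+Az$ shows that $w$ maximises $\langle x,u\rangle$ over $\|u\|\le1$, $\max_j|\langle u,a_j\rangle|\le h$. So the angle $\theta<\pi/2$ between $x$ and $w$ is nonincreasing in $h$.

Second, differentiating in $h$ gives $A^\top w'=\mathbf 1$ and $\rho'w+\rho w'+Az'=0$. Taking inner products with $w$ and $w'$ yields $\rho'=h\rho\|w'\|^2$. Since $\rho$ is nondecreasing and at most $1$,
$$\int_{h_*}^1h\,\rho^{1/1000}\|w'\|^2\,dh\le1000.\tag{5}$$

At level $h$, write the signed active columns as $hw+sb_j$, with unit vectors $b_j\perp w$. Let $B=[b_1,\dots,b_m]$ and set
$$T=\frac\rho h+\|z\|_1,\qquad \omega_0=\frac{\rho}{hT},\qquad \omega=\frac{(z_1,\dots,z_m)}{T},\qquad v=B\omega,\qquad \nu=\|v\|^2.$$
Then $\omega_0+\dots+\omega_m=1$, and
$$x=T(hw+sv),\qquad hT=\cos\theta,\qquad \tan\theta=\frac{s\sqrt\nu}{h},\qquad \rho=\omega_0\cos\theta.\tag{6}$$

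Let $Q_m$ be the law under which $b_1,\dots,b_m$ are independent and uniform on $\mathbb S^{d-2}$, and $(\omega_0,\omega)$ is an independent Dirichlet$(d-m,1,\dots,1)$ vector. Let $Q_{m,h}$ be the probability law whose density with respect to $Q_m$ is proportional to
$$\det(B^\top B)\,\psi(\nu),\qquad \psi(\nu)=(1+s^2\nu/h^2)^{-d/2}.$$

**Lemma A.3.** *Fix $h\in(0,1)$ and $0\le m\le\min(n,d-1)$. The probability that $h>h_*$ and exactly $m$ columns are active at level $h$ is*
$$\binom nmV^m(1-V)^{n-m}.$$
*Given this event, $(\omega_0,\omega,\nu)$ is distributed as under $Q_{m,h}$.*

*Proof.* These quantities are invariant under rotations and under a common rescaling of $x$ and $\lambda$. We may therefore take $x$ to be an independent standard Gaussian vector, with density $f(\|x\|)$.

Fix a support and its signs. The optimality conditions on the support are
$$x=r+Az,\qquad z>0,\qquad F_j(r):=\langle r,a_j\rangle-h\|r\|=0\quad(j\le m).$$
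The other columns satisfy their constraints with probability $(1-V)^{n-m}$. Almost surely there is at most one solution at level $h$, so its probability is its expected count.

The gradient of $F_j$ is $sb_j$. These gradients are independent unless $x$ is in the span of $A$, which is a null event. Thus $\{F=0\}$ is a manifold at the relevant points, with normal space spanned by $B$.

The map $(r,z)\mapsto r+Az$ on $\{F=0\}\times\mathbb R^m$ has Jacobian
$$\frac{|\det(B^\top A)|}{\det(B^\top B)^{1/2}}=s^m\det(B^\top B)^{1/2}.$$
By the coarea formula, surface measure on $\{F=0\}$ is $s^m\det(B^\top B)^{1/2}\prod_j\delta(F_j)\,dr$. Integrating $\delta(F_j)$ over $a_j$ at fixed $r$ gives the factor $g(h)/\rho$ and leaves $b_j$ uniform.

Pass to polar coordinates in $r$. By the area formula, the integral of a test function $\phi(\omega_0,\omega,\nu)$ over the event is
$$(1-V)^{n-m}(gs^2)^m|\mathbb S^{d-1}|\;E_B\iint\rho^{d-1-m}f(\|x\|)\det(B^\top B)\,\phi\;d\rho\,dz.$$
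Substitute $\rho=hT\omega_0$ and $z=T\omega$. Then
$$\rho^{d-1-m}d\rho\,dz=h^{d-m}T^{d-1}\omega_0^{d-1-m}dT\,d\omega,\qquad \|x\|=T\sqrt{h^2+s^2\nu}.$$
The integral over $T$ is proportional to $\psi(\nu)$. This proves the conditional law.

Summing over supports and signs gives the probability $\binom nm\kappa_m(1-V)^{n-m}$, where $\kappa_m$ does not depend on $n$. For every $n<d$ these probabilities sum to one, since $h_*=0$. Induction and the binomial theorem give $\kappa_m=V^m$. ∎

The weight $\psi$ may vary exponentially in $d$. It is decreasing, however, so it can only reduce the upper tail of $\nu$. This is why our upper bounds are uniform in $n$.

**Lemma A.4.** *Fix $\varepsilon>0$. The following hold uniformly in $m<d$ and $h$.*

*(a) $E_{Q_{m,h}}\big[e^{2.1d\nu};\ d\nu>2m/d+\varepsilon\big]\le Ce^{-c\sqrt d}$.*

*(b) $Q_{m,h}(\omega_0\le t)\le Q_m(\omega_0\le t)$ for every $t$.*

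*(c) If $\tau$ exceeds a constant depending on $\varepsilon$, then with $Q_{m,h}$-probability at least $1-Ce^{-c\sqrt d}$ we have $|d\nu-2m/d|\le\varepsilon$ and $\|\omega\|\le2\|v\|$. Also, for $u>0$,*
$$Q_{m,h}\big(|\omega_0-1+m/d|>u\big)\le Cd^2\exp(d/\tau^2-cdu^2).$$

*Proof.* Since $\nu\le1$, we may assume in (a) and (c) that $d$ is large. Under $Q_m$ we can write $\omega_j=\mathcal E_j/\sum_{l\le d}\mathcal E_l$, with independent standard exponentials $\mathcal E_l$.

We use two standard inequalities [9]. A $1$-Lipschitz function of such exponentials exceeds its mean by $u$ with probability at most $Ce^{-cu}$. Concentration on a product of spheres gives, for fixed $\omega$,
$$P\big(\big|\|B\omega\|-\|\omega\|\big|>u\|\omega\|\big)\le Ce^{-cdu^2}.\tag{7}$$

(a) Suppose that $t\le1$ and $dt^2\ge2m/d+\varepsilon$, and fix a small $\delta=\delta(\varepsilon)$. Outside an event of probability $Ce^{-cd}$, we have $\sum_l\mathcal E_l\ge(1-\delta)d$ and $\|v\|\le(1+\delta)\|\omega\|$. Then $\|v\|>t$ forces
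$$\|(\mathcal E_1,\dots,\mathcal E_m)\|\ge\sqrt{2m}+cdt.$$
This norm has mean at most $\sqrt{2m}$. Therefore
$$Q_m(\|v\|>t)\le Ce^{-cdt}.\tag{8}$$

We next show that
$$Q_m(\|v\|>t)\le Ce^{-2.3dt^2}\qquad(t\ge0).\tag{9}$$
This is trivial if $dt^2\le3$ or $t\ge1$. For the remaining $t$ below a small absolute constant $t_0$, it follows from (8) with $\varepsilon=1$.

For $t\in[t_0,1]$, separate the $K$ largest coordinates of $\omega$. The others have squared norm at most $1/K$. If $K$ is a large constant, (7) shows that their contribution to $v$ exceeds $t_0/100$ in norm with probability at most $Ce^{-3d}$. The sum of $K$ specified coordinates of a uniform point of the simplex is Beta$(K,d-K)$. So the $K$ largest sum to more than $0.99t$ with probability at most $d^{2K}(1-0.99t)^{d-K}$. The elementary inequality $1-u\le e^{-2.4u^2}$ on $[0,1]$ now gives (9).

Let $W=\det(B^\top B)/E_{Q_m}\det(B^\top B)$. By Gram–Schmidt, the determinant is a product of independent Beta$(\frac{d-j}2,\frac{j-1}2)$ variables, $2\le j\le m$. For integers $q\ge1$ this gives
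$$E_{Q_m}W^q\le\prod_{j\le m}\prod_{l<q}\Big(1+\frac{2l}{d-j}\Big)\le(ed)^{q^2}.\tag{10}$$

By (9), $E_{Q_m}e^{2.2d\nu}\le C$. By (8), $Q_m(d\nu>2m/d+\varepsilon)\le Ce^{-c\sqrt d}$. Hölder's inequality with exponents $44$, $22/21$ and $44$ proves (a) for the law $W\,dQ_m$. The integrand is nondecreasing in $\nu$, so reweighting by the decreasing function $\psi(\nu)$ cannot increase its mean.

(b) The case $m=0$ is trivial. Otherwise condition on $B$ and $\omega/(1-\omega_0)$. Under $Q_m$ these are independent of $\omega_0$, and given them $\psi(\nu)$ is nondecreasing in $\omega_0$.

(c) The weight $W$ is unchanged when any $b_j$ changes sign. Hence
$$E_{Q_m}W\nu=E_{Q_m}\|\omega\|^2\le2/d.$$
Since $\psi$ is convex and decreasing, $E_{Q_m}W\psi\ge\psi(2/d)\ge e^{-d/\tau^2}$. With (10), every event $G$ satisfies
$$Q_{m,h}(G)\le(ed)^2e^{d/\tau^2}Q_m(G)^{1/2}.\tag{11}$$

The event $\|\omega\|>2\|v\|$ has $Q_m$-probability at most $Ce^{-cd}$ by (7). So does the event $d\nu<2m/d-\varepsilon$. Indeed, for small $\delta$ it requires one of
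$$\sum_{l\le d}\mathcal E_l>(1+\delta)d,\qquad \sum_{j\le m}\mathcal E_j^2<2m-\delta d,\qquad \|v\|<(1-\delta)\|\omega\|.$$
The middle event is a lower tail for a sum of nonnegative variables with finite variance, so all three are exponentially unlikely. For large $\tau$, (11) transfers these bounds to $Q_{m,h}$. Part (a) supplies the upper bound on $\nu$.

The last assertion follows from (11) and the tail bound $Ce^{-cdu^2}$ for Beta$(d-m,m)$ about its mean. ∎

### A.3 Points that enter the support

Assume that $n\ge2d+2000$. A *crossing* is a pair $(j,h)$ such that the path computed without $a_j$ has $h>h_*$ and $|\langle a_j,w(h)\rangle|=h$. The values $m,\nu,\rho$ attached to a crossing are those of that path at level $h$.

Almost surely, **if $j$ is active at $\lambda$, there is a crossing $(j,h)$ with $h\ge h(\lambda)$.** To see this, take the largest penalty at which the constraint of $a_j$ is tight. Down to that penalty the paths with and without $a_j$ agree. The level there exceeds the $h_*$ of the path without $a_j$. Otherwise the constraint of $a_j$ would be tight at a vertex determined by the other points, which is a null event.

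Define a measure $\mathbb P$ on levels and dictionaries of $n-1$ points. It is the product of $(2n/d)g(h)\,dh$ and the law of the dictionary, restricted to $h>h_*$. By Lemma A.3 it is a probability measure with the following description:

- $m$ is uniform on $\{0,\dots,d-1\}$;
- given $m$, the variable $V(h)$ is Beta$(m+1,n-m)$;
- given $(m,h)$, the triple $(\omega_0,\omega,\nu)$ follows $Q_{m,h}$.

Write $\mathbb E$ for its expectation. Let $E_b$ average over a uniform unit vector $b\perp w$, and put $\Gamma=1+s\|w'\|/\sqrt d$.

**Lemma A.5.** *Let $\phi\ge0$ depend on the level, the other $n-1$ points and the crossing point, and be even in the last of these. Then*
$$E\sum_{\rm crossings}\phi(a_j)=d\;\mathbb E\,E_b\big[\,|1-s\langle b,w'\rangle|\;\phi(hw+sb)\big].\tag{12}$$
*For every $F\ge0$,*
$$\mathbb E[\Gamma F]\le C\,(\mathbb EF^{2.02})^{1/2.02}.\tag{13}$$

*Proof.* Condition on the other points. The variable $\langle a_j,w(h)\rangle-h$ has density $g(h)$ at zero. Given that it vanishes, $a_j=hw+sb$ with $b$ uniform, and its derivative in $h$ is $s\langle b,w'\rangle-1$. Apply Rice's formula [1] on each smooth piece. Here this is just the area formula for $(h,b)\mapsto hw(h)+sb$. Summing over $j$ and both signs gives (12).

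For (13), apply Cauchy–Schwarz and then (5) and (3):
$$\mathbb E\frac{s\|w'\|F}{\sqrt d}\le\Big(\mathbb E\frac{d\,h\rho^{1/1000}\|w'\|^2}{2ng}\Big)^{1/2}\Big(\mathbb E\frac{2ngs^2F^2}{d^2h\,\rho^{1/1000}}\Big)^{1/2}\le C(\mathbb E\,HF^2)^{1/2},$$
where $H=(nV/d)(1+1/\tau)\rho^{-1/1000}$. By Hölder's inequality it remains to bound $\mathbb EH^{101}$. From (6),
$$H\le\frac{nV}d\cdot(1+1/\tau)^2\cdot(1+\sqrt{d\nu})\cdot\omega_0^{-1/1000}.$$
We show that each of the four factors has a bounded moment of order $404$.

For the first, the Beta law gives
$$\big(\mathbb E(nV/d)^q\big)^{1/q}\le Cq\qquad(q\ge1).\tag{14}$$
For the second, $1-V\le C\tau$, and
$$\mathbb E[(1-V)^{-808}\mid m]=\prod_{l=1}^{808}\frac{n+1-l}{n-m-l}\le2^{808}.$$
The third is covered by Lemma A.4(a). For the fourth, the laws Beta$(d-m,m)$ with $1\le m<d$ are those of the order statistics of $d-1$ uniform variables. Lemma A.4(b) therefore gives $\mathbb P(\omega_0\le t)\le t$. ∎

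We can now bound how far the crossing points are from $x$.

**Lemma A.6.** *Fix $\varepsilon>0$. For $q\ge1$ and $0<\gamma\le2$,*
$$E\sum_{\text{crossings}:\ d\nu\le2\gamma}\Big(\frac{n\pi(a_j)}d\Big)^q\le Cd\,e^{(\gamma+\varepsilon)q^2}.\tag{15}$$
*Moreover*
$$E\sum_{\text{crossings}:\ d\nu>2m/d+\varepsilon}\Big(1+\frac{n\pi(a_j)}d\Big)\le Ce^{-c\sqrt d}.\tag{16}$$

*Proof.* Let $a=hw+sb$, $\xi=\langle b,v\rangle$ and $Y=(d-1)(\nu/2-\xi)_+$. By (6),
$$1-\langle a,x\rangle^2=s^2\Big(1+\frac{h^2(\nu-2\xi)-s^2\xi^2}{h^2+s^2\nu}\Big)\le s^2\Big(1+\frac{2Y}{d-1}\Big).$$
In particular $\tau\le\sqrt d\,|\langle a,x\rangle|+2\sqrt Y$. Hence (3) gives, for fixed $\delta>0$,
$$\pi(a)\le CV(1+\sqrt Y)e^Y\le C_\delta Ve^{(1+\delta)Y}.$$

The spherical bound $E_be^{t\xi}\le e^{t^2\nu/(2(d-1))}$ implies, for $\kappa\ge0$,
$$E_be^{\kappa Y}\le2e^{(\kappa+\kappa^2)d\nu/2}.$$
For each fixed finite exponent, the corresponding norm of $1-s\langle b,w'\rangle$ under $E_b$ is at most $C\Gamma$. Hölder's inequality, with $\kappa=(1+\delta)^2q$, now yields
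$$E_b\big[|1-s\langle b,w'\rangle|\,(n\pi(a)/d)^q\big]\le C_\delta^q\,\Gamma\,(nV/d)^q\,e^{(\kappa+\kappa^2)d\nu/2}.$$

By (12), (13) and (14), the left side of (15) is at most $d(C_\delta q)^qe^{\gamma(\kappa+\kappa^2)}$. Choosing $\delta$ small in terms of $\varepsilon$ proves (15).

For (16), take $q=1$ and $\delta=0.001$. Apply (13) to
$$F=(1+nV/d)\,e^{1.01d\nu}\,\mathbf 1\{d\nu>2m/d+\varepsilon\}.$$
Conditioning on $(m,h)$, Lemma A.4(a) and (14) give $\mathbb EF^{2.02}\le Ce^{-c\sqrt d}$. The factor $d$ in (12) is absorbed by changing the constants. ∎

For $t\ge2(\gamma+\varepsilon)$, take $q=t/(2(\gamma+\varepsilon))$ in (15). Markov's inequality gives
$$E\,\#\{\text{crossings}:d\nu\le2\gamma,\ n\pi(a_j)>de^t\}\le Cd\exp\Big(-\frac{t^2}{4(\gamma+\varepsilon)}\Big).\tag{17}$$

**Proof of Theorem 3.1.** If $n<2d+2000$, then $R_i\le N\le Cpd$ and both claims hold. Otherwise let $L$ be the largest value of $n\pi(a_j)/d$ over all crossings. By Lemma A.2,
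$$R_i\le4pdL+\Xi.$$
Crossings not covered by (16) have $d\nu\le2+\varepsilon$. Use (15) with $\gamma=1+\varepsilon$ and $q=\sqrt{\log d}$ to obtain
$$EL\le\big(Cde^{(1+2\varepsilon)q^2}\big)^{1/q}+C\le Ce^{(2+2\varepsilon)\sqrt{\log d}}.$$
This is the first claim after renaming $\varepsilon$.

For the second, take $t=2\sqrt{(1+3\varepsilon)\log(Nd)}$. By (16) and (17),
$$P(L>e^t)\le Cd\,e^{-t^2/(4+8\varepsilon)}+Ce^{-c\sqrt d}=o(1/N).$$
Also $P(\Xi>d)=o(1/N)$. A union bound over $i$ completes the proof. ∎

### A.4 The sharp threshold

**Proof of Theorem 3.2.** We first locate the level corresponding to $\lambda$. Fix $\beta\in(0,1)$. By Lemma A.3, with probability tending to one we have $h_\beta>h_*$, and $m/d=\beta+o(1)$ at level $h_\beta$. Lemma A.4(c), (4) and (6) then give, in probability,
$$d\nu\to2\beta,\qquad \rho\to1-\beta,\qquad \sin\theta=(1+o(1))\frac{s_\beta}{h_\beta}\sqrt{\frac{2\beta}d}\tag{18}$$
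at this level. Its penalty is $h_\beta\rho=(1-\beta+o(1))h_1$. By monotonicity, with probability tending to one,
$$h(\lambda)\ge h_\beta\ \text{ if }\beta>\alpha,\qquad h(\lambda)\le h_\beta\ \text{ if }\beta<\alpha.\tag{19}$$

*Upper bound.* For $\alpha=1$, apply Theorem 3.1 and Markov's inequality. For $\alpha<1$, fix $\beta\in(\alpha,1)$. By (19), with probability tending to one every index active at $\lambda$ has a crossing with $V(h)\le\beta d/n$. The Beta law gives
$$\mathbb P\big(V\le\beta d/n,\ m>(\beta+\varepsilon)d\big)\le P\big(\mathrm{Bin}(n,\beta d/n)>(\beta+\varepsilon)d\big)\le e^{-cd}.$$
So by (12), (13) and (16), with probability tending to one all these crossings have $d\nu\le2\beta+3\varepsilon$.

Apply (17) with $\gamma=\beta+2\varepsilon$ and $t=2\sqrt{(\beta+4\varepsilon)\log d}$. Its right side tends to zero. Thus $R_i(\lambda)\le4pde^t+\Xi$ with probability tending to one. Take $\beta$ close to $\alpha$ and $\varepsilon$ small.

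*Lower bound.* Fix $0<\beta<\alpha$ and $0<\kappa<2\sqrt\beta$, and put $t=\kappa\sqrt{\log d}$. Define a correlation cutoff $\bar h>0$ by
$$1-\bar h^2=s_\beta^2e^{2t/d}.$$
The hypothesis on $n$ and (4) give $ts_\beta^2/\tau_\beta^2\to0$. Hence $\bar h$ is well defined, $\bar h/h_\beta\to1$, and by (3)
$$h_\beta-\bar h=(1+o(1))\frac{ts_\beta^2}{dh_\beta},\qquad V(\bar h)\asymp\frac{de^t}n\to0.\tag{20}$$

Let $w,h,\theta$ now denote the values at $\lambda$. For a fresh uniform point $a$, set
$$U=P_a\big(|\langle a,w\rangle|>h,\ |\langle a,x\rangle|<\bar h\big).$$
This is the mass of points that fall below the cutoff but violate the optimality conditions. We claim that $nU\to\infty$ in probability.

By (19) we may assume that $h\le h_\beta$. Then $\theta$ is at least the angle in (18). Consider points with $h'=|\langle a,w\rangle|\in(h_\beta,h_{\beta/2})$, a set of mass $\beta d/(2n)$.

Write $s'=\sqrt{1-h'^2}$. Lemma A.1 gives $1\le(s_\beta/s')^{d-1}\le2$, so
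$$s'=(1+O(1/d))s_\beta,\qquad h'-h_\beta=O\big(s_\beta^2/(dh_\beta)\big).$$
Given $h'$, we have
$$|\langle a,x\rangle|=|h'\cos\theta-s'\zeta\sin\theta|,$$
where $\zeta$ is a coordinate of a uniform point on $\mathbb S^{d-2}$. This is below $\bar h$ when $\zeta$ lies in the interval with endpoints $(h'\cos\theta\mp\bar h)/(s'\sin\theta)$.

The length of this interval and its right endpoint are both at least $\bar h\ge d^{-1/2}$. By (18) and (20), its left endpoint is at most
$$\zeta_0=(1+o(1))\frac t{\sqrt{2\beta d}}.$$
It therefore contains an interval of length $d^{-1/2}$ inside $[0,\zeta_0+d^{-1/2}]$. The density of $\zeta$ there is at least $c\sqrt d\,e^{-(1+o(1))t^2/(4\beta)}$. Consequently
$$nU\ge d^{\,1-\kappa^2/(4\beta)-o(1)}\to\infty$$
in probability, as claimed.

Let $J=\{j\le n:|\langle a_j,x\rangle|\ge\bar h\}$. By (20), with probability tending to one,
$$d\le cde^t\le|J|\le n/2.$$
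Condition on such a $J$ and on its points. Let $U_J$ be defined as $U$ was, using the solution with dictionary $J$. The points outside $J$ are independent and uniform on $\{|\langle a,x\rangle|<\bar h\}$. Each violates the optimality conditions of that solution with probability at least $U_J$.

If the support of the full solution lies in $J$, the two solutions have the same $w$ and $h$. For $\lambda=0$ this holds because the $d$ signed active columns determine them. In that case $U_J=U$, and no point outside $J$ is a violator. So for every fixed $K$,
$$P(\operatorname{supp}z(\lambda)\subseteq J)\le P(nU<K)+(1-K/n)^{n/2}+o(1)\le e^{-K/2}+o(1).$$
Thus, with probability tending to one, some active point lies outside $J$, and $R_i(\lambda)>|J|\ge cde^t$. Take $\beta$ close to $\alpha$ and $\kappa$ close to $2\sqrt\beta$. ∎

### A.5 Noisy data

**Proof of Theorem 3.3.** Put $h=h_\alpha$, $\tau=\tau_\alpha$ and $\eta=1/(\tau\sqrt d)$. Each estimate below fails with probability $O(N^{-10})$, so we may take a union bound over all indices involved.

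By (4), $\tau^2\le C\log N$. The hypothesis on $D$ then gives $\sigma\sqrt{\log N/D}\le C\eta$. So each noise vector has norm $O(1)$, and its inner product with an independent vector of norm $O(1)$ is $O(\eta)$. In particular, noisy and clean inner products between distinct data points differ by $O(\eta)$.

Fix a target $\tilde x=x+e$ and another point $\tilde x_j$ of its subspace. Remove the latter. Let $X$ and $\tilde X$ hold the remaining $n-1$ clean and noisy points of that subspace.

Take the clean solution $x=\rho w+Xz$ at level $h$. Both $\sqrt d$ and $d/\tau^2$ are much larger than $\log N$. Lemma A.3, Lemma A.4(c) and (6) therefore give
$$\rho=1-\alpha+O(1/\tau),\qquad \|w-x\|=O(1/\tau),\qquad \|z\|=O(1/\tau),\qquad \|z\|_1\le1/h.$$
Since $z$ is independent of the noise, also $\|(\tilde X-X)z\|=O(1/\tau)$.

The residual $\tilde r$ of the noisy problem without $j$ maximises the dual objective
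$$\langle\tilde x,r\rangle-\tfrac12\|r\|^2\quad\text{subject to}\quad\|\tilde X^\top r\|_\infty\le\lambda.$$
Put $\rho_1=\lambda/h=1-\alpha+O(\tau^{-2})$, and define
$$r_1=\frac{\rho_1w+e}{1+C\eta/\lambda}.$$
For large $C$ this vector is feasible. Its inner products with the noisy columns in the support of $z$ are $\lambda\operatorname{sign}z_l+O(\eta)$. Since $\eta/\lambda=O(\tau^{-2})$, the duality gap of the pair $(z,r_1)$ is
$$\tfrac12\|\tilde x-\tilde Xz-r_1\|^2+\lambda\|z\|_1-\langle r_1,\tilde Xz\rangle=O(\tau^{-2})+O(\eta/h)=O(\tau^{-2}).$$
Strong concavity of the dual objective gives $\|\tilde r-r_1\|=O(1/\tau)$. Therefore
$$\tilde r=\rho_1x+e+\Delta,\qquad \|\Delta\|=O(1/\tau).$$

These vectors are independent of $(x_j,e_j)$, so
$$\langle\tilde r,\tilde x_j\rangle=\rho_1\langle x,x_j\rangle+O(\eta\sqrt{\log N}).$$
If $j$ is active once it is restored, then $|\langle\tilde r,\tilde x_j\rangle|\ge\lambda$. Otherwise $\tilde r$ would remain dual optimal and would force the coefficient of $j$ to vanish. Hence every active $j$ satisfies
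$$|\langle x,x_j\rangle|\ge h-C\eta\sqrt{\log N}.$$

With a larger $C$, the same inequality holds for every data point that precedes $j$ in the noisy ordering. Since $h\to0$, (3) gives $-(\log V)'\le C/\eta$ on $[0,h]$. All these points $x_l$ therefore satisfy
$$\pi(x_l)\le\frac dn\,e^{C\sqrt{\log N}}.$$
Lemma A.2, with $\Xi\le d$, bounds their number by $4pd\,e^{C\sqrt{\log N}}+d$. Increasing $C$ completes the proof. ∎
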